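# Global observability of individual larval weights in an insect farming model: the exact number of measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larvae of the black soldier fly, *Hermetia illucens*, are difficult to weigh during farming, but they heat the medium in which they grow. The known observability analysis of this effect gives all larvae the same weight. In this paper, a batch of $N$ larvae with common known parameters and unequal weights is considered. We determine how many exact readings of the total heat, or of its derivatives, are needed to recover all the weights up to their order. The answer depends on one dimensionless parameter $\gamma>0$. For growing larvae, the number is $N$ if $\gamma$ is an integer and $\max\{N,\,2N-\lfloor\gamma\rfloor\}$ otherwise. It is necessary and sufficient for every choice of sampling instants. If arbitrary nonnegative weights are admitted, one more reading always suffices, and it is necessary when the readings are successive derivatives at the initial instant. The known observability condition for a single weight is the case $N=1$.

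## I. Introduction

The black soldier fly is farmed because its larvae convert organic waste into protein. Dynamic models of their growth are available [1], but feedback control based on these models needs the biomass, and weighing it disturbs the culture. Tafat, Moreno and Streif [2] showed that the temperatures can replace this measurement. Under an inequality on the parameters, two derivatives of the medium temperature determine the dry weight per larva globally. The same authors later designed biomass observers for interconnected production units [3], [4].

In [2] and [3], a production unit has one weight, shared by all its larvae. In a real batch the weights differ. Since growth and heat production are nonlinear, the mean weight then obeys no closed equation, and the result of [2] does not apply to it. This raises the question studied here: can one thermometer in the medium reveal the weight of every larva, and how many measurements does this take?

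Recovering a population from aggregated data is the subject of ensemble observability [5], [6]. For the number of measurements, the general theory gives $2N+1$ for $N$ unknowns, provided the output or the experiments are generic [7], [8], [9]. A bound of the same form holds for sums over unordered points [10]. It leaves a factor of two above the lower bound $N$, and says nothing about a prescribed output at prescribed instants.

Exact counts are known when the underlying kernel is totally positive [11]. Examples are Steinig's theorem on sums of powers [12] and the Chebyshev systems of shifted sigmoids in [10, App. C.2]. The heat of a larva, however, is a sigmoid plus a multiple of its derivative. This adds a zero to the associated transfer function, and such a zero limits the order of total positivity, as shown for finite dimensional systems by Grussler and Sepulchre [13].

In this work, the exact count is obtained for all $N$ and $\gamma$, including the range where total positivity fails. During growth, $N$ readings suffice precisely when $\gamma$ is an integer or $\gamma\ge N$. The pattern "an integer, or above a threshold" is familiar from Karlin's theorem on powers of a Pólya frequency function, see [14]. For all other $\gamma$, we prove that the count is $2N-\lfloor\gamma\rfloor$ and that no placement of the readings lowers it. The inequality of [2] turns out to be $\gamma\ge1$. When it fails, observability is kept, at the cost of one more derivative.

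Section II introduces the batch model. Section III states and proves the observability result, and Section IV concludes.

## II. *Hermetia illucens* batch model

### A. Dry biomass weights

Let $b_1,\dots,b_N$ be the dry weights of the larvae, and let $x_2$ and $x_3$ be the temperatures of the medium and of the air. Each larva follows the growth law of [2],

$$\dot b_i=\Big(k_1\big(1-\tfrac{b_i}{k_2}\big)-k_3\Big)\,r_T(x_2)\,b_i ,\tag{1}$$

where $r_T$ is a smooth and strictly positive rate function.

### B. Temperatures of the medium and of the air

The heat contributions of the larvae add up. With $\Omega_1(b)=\big[k_6(1-b/k_2)+k_7\big]b$,

$$\begin{aligned}
\dot x_2&=-k_4x_2+k_5x_3-k_8d+\frac{r_T(x_2)}{N}\sum_{i=1}^N\Omega_1(b_i),\\
\dot x_3&=k_9x_2-k_{10}x_3+k_{11}u_2+k_{12}(d-x_3)u_1+k_{13}d .
\end{aligned}\tag{2}$$

Here $u_1,u_2$ are the ventilation and heating inputs, and $d$ is the outside temperature. The outputs are $y_1=x_2$ and $y_2=x_3$. When all weights are equal, (1)–(2) is the model of [2].

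**Assumption 1.** The number $N$, the function $r_T$ and the parameters are known. The parameters are positive and $k_1>k_3$, so that small larvae grow. The signals $u$ and $d$ are smooth and measured.

### C. Batch model: synthesis

Define

$$a=k_1-k_3,\qquad K=\frac{k_2a}{k_1},\qquad \beta=\frac{Kk_6a}{k_1},\qquad 
\gamma=\frac{k_1k_7+k_3k_6}{k_6(k_1-k_3)}>0 .$$

The constant $K$ is the final weight, so $0<b_i<K$ describes the growth phase. We use the relative weights $z_i=b_i/K$ and the thermal time $\tau=a\int_0^t r_T(y_1)\,dt'$, which is known and strictly increasing. Since $\Omega_1(Kz)=\beta\,[\gamma z+z(1-z)]$, the model gives

$$\frac{dz_i}{d\tau}=z_i(1-z_i),\qquad Q(\tau):=\Big(\gamma+\frac{d}{d\tau}\Big)\sum_{i=1}^N z_i ,\tag{3}$$

where the normalized heat $Q$ is obtained from the measurements by

$$Q=\frac{N\,(\dot y_1+k_4y_1-k_5y_2+k_8d)}{\beta\, r_T(y_1)}.\tag{4}$$

One part of the heat is thus proportional to the weight and the other to the weight gain, as in the Luedeking–Piret relation [15]. The ratio of the two coefficients is $\gamma$.

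**Remark 1.** The condition $k_7\ge(1-2k_3/k_1)k_6$ of [2] is equivalent to $\gamma\ge1$.

## III. Observability analysis

Relabelling the larvae does not change the outputs. A *batch* therefore means the unordered list of the $N$ initial weights, with repetitions allowed.

**Definition 1 (Design).** A design consists of distinct instants $\tau_l\ge0$ with multiplicities $m_l\geq 1$. Its $m=\sum_l m_l$ readings are the numbers $Q^{(j)}(\tau_l)$, $0\le j<m_l$. The *derivative design* has the readings $Q(0),\dots,Q^{(m-1)}(0)$.

**Definition 2 (Injective design).** A design is injective on a set $\mathcal X$ if any two batches with weights in $\mathcal X$ and the same readings are equal.

By (4), $Q^{(j)}$ is affine in $y_1^{(j+1)}$ with a nonzero coefficient. Given $y(0)$, $u$ and $d$, the derivative design therefore carries the same information as $\dot y_1(0),\dots,y_1^{(m)}(0)$. Its injectivity is the global differential observability property proved in [2], now taken up to relabelling. For $N=1$ and $m=2$, its readings are constant multiples of the functions $\Omega_1$ and $\Omega_2$ of that paper.

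**Theorem 1.** *Let Assumption 1 hold, let $q=\lfloor\gamma\rfloor$, and set*

$$m^*=\begin{cases}N,&\text{if }\gamma\text{ is an integer},\\ \max\{N,\;2N-q\},&\text{otherwise.}\end{cases}$$

*(i) A design with $m$ readings is injective on the growth range $(0,K)$ if and only if $m\ge m^*$. The same holds on $[0,K]$.*

*(ii) On $[0,\infty)$, every design with $m\ge m^*+1$ readings is injective. The derivative design is injective there if and only if $m\ge m^*+1$.*

For example, four growing larvae need $8$, $7$, $6$ or $5$ readings when $\gamma$ lies in $(0,1)$, $(1,2)$, $(2,3)$ or $(3,4)$, respectively. They need $4$ readings for every other $\gamma$.

Sufficiency is proved in Section III-A. Necessity is proved in Section III-B for (i) and in Section III-C for (ii). Quantities of a second batch carry a tilde, and zeros are counted with multiplicity.

### A. Sufficiency

If two batches share $m$ readings, then $Q-\tilde Q$ has at least $m$ zeros. It is therefore enough to prove the following bound.

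**Proposition 1.** *For two different batches with nonnegative weights, $Q-\tilde Q$ has at most $m^*-1+\varepsilon$ zeros in $\tau\ge0$. Here $\varepsilon=0$ if all weights lie in $[0,K]$, and $\varepsilon=1$ otherwise.*

For a string of numbers and functions, $S(\cdot)$ denotes the number of sign changes. Zeros are ignored, and each function is read from left to right. Piecewise continuous functions are taken right continuous. We will often use the following consequence of the mean value theorem.

**(R)** Let $f$ be continuous and piecewise $C^1$, with alternating nonzero signs at $t_1<\dots<t_k$, and let $t_0<t_1$. For $i\ge2$, the derivative $f'$ has the sign of $f(t_i)$ somewhere in $(t_{i-1},t_i)$. The same holds for $i=1$, unless $f(t_0)$ has the sign of $f(t_1)$.

We also need a classical variation diminishing property [11], whose short proof is included.

**Lemma 1.** *Let $V\not\equiv0$ be piecewise continuous on $(-1,\infty)$, zero near $-1$, and $O(c^{p-2})$ at infinity, where $p>0$. Then $g(s)=\int V(c)(s+c)^{-p}dc$ has at most $S(V)$ zeros in $s\ge1$.*

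*Proof.* We use induction on $S(V)$. If $S(V)=0$, then $g$ has no zero. Otherwise choose $c_0>-1$ with $S\big((c-c_0)V\big)=S(V)-1$. The claim follows from Rolle's theorem and

$$\frac{d}{ds}\big[(s+c_0)^pg(s)\big]=p\,(s+c_0)^{p-1}\int\frac{(c-c_0)V(c)}{(s+c)^{p+1}}\,dc .\qquad\blacksquare$$

*Proof of Proposition 1.*

*Step 1: an integral representation.* Put $s=e^\tau$ and $c_i=1/z_i(0)-1\in(-1,\infty]$, so that $z_i=s/(s+c_i)$. Define

$$\xi(c)=\#\{i:c_i\le c\}-\#\{i:\tilde c_i\le c\}\not\equiv0 ,$$

and

$$U_0=\xi,\qquad U_j(c)=\int_{-1}^cU_{j-1},\qquad V_j=(\gamma-j)U_j+c\,U_j' .$$

These functions vanish near $-1$, and they vanish for all $c<0$ when $\varepsilon=0$. Away from the jumps of $\xi$, we have $V_j'=V_{j-1}$. Integration by parts gives

$$\sum_i(z_i-\tilde z_i)=\int\frac{s\,\xi(c)}{(s+c)^2}\,dc=(j+1)!\int\frac{s\,U_j(c)}{(s+c)^{j+2}}\,dc .$$

The kernel $s(s+c)^{-j-2}$ is homogeneous of degree $-j-1$. Hence $d/d\tau=s\partial_s$ acts on it as $-(j+1)-c\,\partial_c$. One more integration by parts yields

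$$Q-\tilde Q=(j+1)!\;s\int\frac{V_j(c)}{(s+c)^{j+2}}\,dc,\qquad j\ge1 .\tag{5}$$

All boundary terms vanish, because $U_j=O(c^j)$. By Lemma 1, it suffices to find one $j\ge1$ with $V_j\not\equiv0$ and $S(V_j)\le m^*-1+\varepsilon$.

The function $\xi$ goes from $0$ to $0$ in $2N$ unit steps, counting those at infinity. Thus $S(\xi)\le N-1$, and (R) gives $S(U_j)\le N-1$ for all $j$. If $\gamma$ is an integer, then $V_\gamma=c\,U_{\gamma-1}\not\equiv 0$ has at most $N-1+\varepsilon$ sign changes, as required. From now on, $q<\gamma<q+1$.

*Step 2: choice of the level.* Write $\xi=\sum_in_i\mathbf 1_{[e_i,\infty)}$ with $e_1<e_2<\dots$ finite and $n_i\ne0$. For $J\ge2$,

$$J!\,V_J(c)=\sum_in_i\big[\gamma(c-e_i)+Je_i\big](c-e_i)_+^{J-1}.$$

This is not identically zero just to the right of $e_1$. For $e_i<c\le0$ and $J>\gamma$, the modulus of the bracket lies between $(J-\gamma)|e_i|$ and $J|e_i|$. If also $i>1$, then $(c-e_i)/(c-e_1)\le e_i/e_1<1$. So if $e_1<0$ and $J$ is large, the first term dominates and $V_J$ has no zero on $(e_1,0]$. If $e_1\ge0$, then $V_J$ vanishes on $(-1,0]$.

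Denote by $f^-$ and $f^+$ the restrictions of a function $f$ to $(-1,0)$ and $(0,\infty)$. In both cases we can fix $J>q+1$ with $S(V_J)=S(V_J^+)$.

Now replace the $2N$ unit steps of $\xi$ by linear ramps on short, pairwise disjoint intervals. Each ramp is placed slightly to the right of its step, and steps at infinity are moved to large finite positions. The new $V_J$ approximates the old one pointwise, so $S(V_J^+)$ does not decrease if the approximation is close enough.

It is therefore enough to bound $S(V_J^+)$ for this continuous, compactly supported $\xi$. It still vanishes for $c\le0$ if $\varepsilon=0$. All points below are chosen away from its corners, which is possible because they are subject only to strict inequalities.

*Step 3: descent to level $q$.* We claim that

$$\begin{aligned}
S(V_J^+)&\le S\big(V_J(0),\dots,V_{q+1}(0),V_q^+\big)\\
&\le\varepsilon+S\big(U_J(0),\dots,U_{q+1}(0),V_q^+\big)\\
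&\le\varepsilon+S\big(U_q^-,V_q^+\big).
\end{aligned}\tag{6}$$

The first inequality is (R), applied repeatedly with $t_0=0$.

For the second, note that $V_j(0)=(\gamma-j)U_j(0)$, with $\gamma-j<0$ for all $j>q$. Reversing the signs of an initial segment changes $S$ by at most one. If $\varepsilon=0$, this segment consists of zeros.

For the third, (R) with $t_0=-1$ gives $S(U_j^-,U_j(0),X)\le S(U_{j-1}^-,X)$ for any string $X$. Prepend $U_J^-$ to the string and apply this for $j=J,\dots,q+1$.

Let $k=1+S(U_q^-,V_q^+)$. By (6), it remains to prove $k\le\max\{N,2N-q\}$. We may assume $k\ge2$.

*Step 4: descent to level $0$.* Call $t_1<\dots<t_k$ a *$(j,\nu)$-chain* if the values

$$U_j(t_1),\dots,U_j(t_\nu),\;V_j(t_{\nu+1}),\dots,V_j(t_k)$$

are nonzero and alternate in sign. Call it *proper* if $\nu=k$, or if $\nu\ge1$ and $t_\nu>0$. We show that each step down in $j$ raises $\nu$ by one, until $\nu=k$. For $c>0$, put $W_j=c^{\gamma-j}U_j$, so that $W_j'=c^{\gamma-j-1}V_j$.

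First, a proper chain exists at level $q$. By the definition of $k$, there is a $(q,\nu)$-chain whose first $\nu$ points are negative and whose other points are positive. Suppose $\nu<k$ and, without loss of generality, $V_q(t_{\nu+1})>0$.

- If $U_q>0$ somewhere in $(0,t_{\nu+1}]$, move $t_{\nu+1}$ there and raise $\nu$ by one.
- Otherwise $W_q(t_{\nu+1})\le0<W_q'(t_{\nu+1})$, so $U_q<0$ just to the left of $t_{\nu+1}$. Move $t_\nu$ there. If $\nu=0$, insert this point as the first one, drop the last point, and set $\nu=1$.

In either case the new chain is proper.

Next, take a proper $(j,\nu)$-chain with $1\le j\le q$. If $\nu=k$, then (R) gives a $(j-1,k)$-chain. If $\nu<k$, assume without loss of generality that $U_j(t_\nu)>0>V_j(t_{\nu+1})$.

There is a point $t^*\in(t_\nu,t_{\nu+1}]$ with $W_j(t^*)>0>W_j'(t^*)$. Indeed, if $W_j$ stays positive, take $t^*=t_{\nu+1}$. Otherwise apply the mean value theorem between $t_\nu$ and the next zero of $W_j$. Since $\gamma>j$,

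$$t^*\,U_{j-1}(t^*)=V_j(t^*)-(\gamma-j)U_j(t^*)<0 .$$

Rule (R) for $U_j$, with $t_0=-1$, gives $\nu$ points to the left of $t_\nu$ at which $U_{j-1}$ has the signs of $U_j(t_1),\dots,U_j(t_\nu)$. Rule (R) for $V_j$ gives $k-\nu-1$ points to the right of $t_{\nu+1}$ at which $V_{j-1}$ has the signs of $V_j(t_{\nu+2}),\dots,V_j(t_k)$. Together with $t^*$, they form a proper $(j-1,\nu+1)$-chain.

We arrive at a proper $(0,\nu)$-chain with $\nu=k$ or $\nu\ge q+1$.

*Step 5: counting.* If $\nu=k$, then $k\le S(\xi)+1\le N$. Suppose now that $k>\nu\ge q+1$. Call the components of $\{\xi\ne0\}$ excursions. Every chain point lies in an excursion, and each of the $2N$ ramps belongs to exactly one.

Consider an excursion with $2n$ ramps, on which $\xi>0$, say. For $c>0$, the function $V_0=\gamma\xi+c\xi'$ is positive off the $n$ descending ramps, and it decreases along each of them. Negative chain values therefore occur only on these ramps, at most one on each. The excursion ends with a descending ramp, and on it no positive value can follow a negative one. Hence the excursion contains at most $2n$ chain points.

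Moreover, each of $t_1,\dots,t_{\nu-1}$ is the only chain point in its excursion, because $\xi$ has the opposite sign at the neighbouring chain points. Each of these excursions has at least two ramps. Summing over all excursions gives

$$k\le2N-(\nu-1)\le2N-q .\qquad\blacksquare$$

### B. Necessity during growth

We show that no design with $m=m^*-1$ readings is injective on $(0,K)$. Smaller designs can be enlarged to this size, so this completes part (i).

If $m^*=N$, the claim follows from invariance of domain. The strictly ordered weights form an open subset of $\mathbb R^N$, which has no continuous injection into $\mathbb R^{N-1}$. In the remaining case, $\gamma$ is not an integer and

$$n=N-q\ge1,\qquad m=q+2n-1 .$$

The plan is to solve a linearized problem for the derivative design, carry the solution to every design by the Brouwer degree, and then return to actual batches.

*Step 1: coordinates.* Put $w=e^{-\tau}$, $\theta=w\,d/dw$, $v=1-z(0)$ and $\ell_v(w)=1+v(w-1)$. Then $z=(1-v)/\ell_v$ and $\partial_vz=-w\ell_v^{-2}$. Consequently,

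$$\frac{Q-\tilde Q}{w}=\sum_{i=1}^N\int_{v_i}^{\tilde v_i}\kappa_v(w)\,dv,\qquad\kappa_v=(\gamma-1-\theta)\,\ell_v^{-2}.\tag{7}$$

The derivatives of $\kappa_v$ with respect to $w$ are

$$\begin{aligned}
\kappa_v^{(r)}&=(-v)^r(r+1)!\,(\gamma-1-r-\theta)\,\ell_v^{-r-2},\\
\kappa_v^{(r)}(1)&=(-1)^r(r+1)!\,\big[(r+2)v^{r+1}-(r+1-\gamma)v^r\big].
\end{aligned}\tag{8}$$

A design is a list $\mathbf w=(w_1,\dots,w_m)\in(0,1]^m$, with repetitions for multiplicities. A function $f$ vanishes on the design if and only if its divided differences $f[w_1,\dots,w_r]$, $1\le r\le m$, all vanish.

With $p=q+2$ and $v\in[0,1]$, define

$$g_v=(\gamma-1-q-\theta)\,\ell_v^{-p}=(\gamma-1-q+pv)\,\ell_v^{-p}-v(1-v)\,\partial_v\ell_v^{-p}.\tag{9}$$

Let

$$D=\Big\{(\pi,v):\ \pi_i>0,\ \sum_{i=1}^n\pi_i=1,\ 0<v_1<\dots<v_n<1\Big\},$$

regarded as a bounded open subset of $\mathbb R^{2n-1}$. For $(\pi,v)\in\overline D$, let $f$ satisfy $f^{(q)}=\sum_i\pi_ig_{v_i}$, and set

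$$\Phi_{\mathbf w}(\pi,v)=\big(f[w_1,\dots,w_r]\big)_{r=q+1}^{m}\in\mathbb R^{2n-1}.$$

This does not depend on the choice of $f$, and it is jointly continuous in $(\mathbf w,\pi,v)$.

*Step 2: $\Phi_{\mathbf w}$ has no zero on $\partial D$.* If $\Phi_{\mathbf w}(\pi,v)=0$, then $f$ agrees on the design with a polynomial of degree less than $q$. By Rolle's theorem, $\sum_i\pi_ig_{v_i}$ has at least $m-q=2n-1$ zeros in $(0,1]$.

On the other hand, consider any sum $\sum_i(A_i+B_i\partial_v)\ell_v^{-p}\big|_{v=v_i}$ over distinct nodes in $[0,1]$. Define its order $\sigma$ by counting a node twice if $B_i\ne0$, and once if $B_i=0\ne A_i$. If $\sigma\ge1$, the sum has at most $\sigma-1$ zeros in $(0,1]$. This is clear for $\sigma=1$. It follows in general by induction and Rolle's theorem, because

$$\frac{d}{dw}\big(\ell_{v_1}^{\,p}\,\ell_v^{-p}\big)=p\,\ell_{v_1}^{\,p-1}(v_1-v)\,\ell_v^{-p-1},$$

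and the factor $v_1-v$ lowers the order by exactly one.

On $\partial D$, a weight vanishes, two nodes merge, or a node lies in $\{0,1\}$. At $v=0$ and $v=1$, the last term of (9) vanishes and the first does not. Hence $\sum_i\pi_ig_{v_i}$ has order between $1$ and $2n-1$. It has at most $2n-2$ zeros, so $\Phi_{\mathbf w}\ne0$ on $\partial D$.

*Step 3: the degree.* By Step 2, $\deg(\Phi_{\mathbf w},D,0)$ is the same for all designs. We compute it at $\mathbf w=(1,\dots,1)$. Put $P_r=\sum_i\pi_iv_i^r$. By (8), the components of $\Phi_{\mathbf w}$ are nonzero constant multiples of

$$(q+r+2)P_{r+1}-(q+r+1-\gamma)P_r,\qquad0\le r\le2n-2 .$$

They vanish exactly when $P_r=(q+1-\gamma)_r/(q+2)_r$ for $r\le2n-1$, where $(\cdot)_r$ is the rising factorial. These are the moments of the probability density

$$\varrho(v)=\text{const}\cdot v^{q-\gamma}(1-v)^\gamma,\qquad0<v<1 .\tag{10}$$

The only solution is the $n$-point Gauss rule of $\varrho$, which lies in $D$ [16]. The Jacobian of $(\pi,v)\mapsto(P_0,\dots,P_{2n-1})$ is a confluent Vandermonde matrix with columns scaled by nonzero weights. The zero is therefore nondegenerate, and the degree is $\pm1$.

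*Step 4: return to batches.* Fix any design. For $(\lambda,\pi,v)\in\mathbb R^q\times D$, let

$$H=\sum_{j=0}^{q-1}\lambda_j\,\partial_v^j\kappa_v\big|_{v=0}+\sum_{i=1}^n\pi_iv_i^{-q}\kappa_{v_i},\qquad\Psi=\big(H[w_1,\dots,w_r]\big)_{r=1}^m .$$

The function $\partial_v^j\kappa_v|_{v=0}=(-1)^j(j+1)!\,(\gamma-1-\theta)(w-1)^j$ is a polynomial of degree exactly $j$, since $\gamma$ is not an integer. Together with (8), this gives

$$\Psi=\big(A\lambda+\psi(\pi,v),\ (-1)^q(q+1)!\,\Phi_{\mathbf w}(\pi,v)\big),$$

with $A$ invertible and $\psi$ continuous on $D$.

Choose an open set $D'$, with compact closure in $D$, that contains all zeros of $\Phi_{\mathbf w}$. For a large ball $B\subset\mathbb R^q$ centred at $0$, the homotopy that scales $\psi$ to zero has no zero on the boundary of $B\times D'$. Thus $\Psi$ has degree $\pm1$ there. Every continuous map that is uniformly close enough to $\Psi$ on the closure then has a zero.

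We make two such perturbations. First, replace $\partial_v^j\kappa_v|_{v=0}$ by $j!$ times the divided difference of $\kappa_v$ over $v=\delta,\dots,(j+1)\delta$. Here $\delta>0$ is small, and $q\delta<v_1$ on $\overline{D'}$. Then $H$ takes the form $\sum_{i=1}^N\rho_i\kappa_{v_i}$, where $v_{n+j}=j\delta$, all $\rho_i$ are bounded, and $\rho_i>0$ for $i\le n$.

Second, with $\delta$ fixed, replace $\rho_i\kappa_{v_i}$ by $\eta^{-1}\int_{v_i}^{v_i+\eta\rho_i}\kappa_v\,dv$, with $\eta>0$ small.

By (7), a zero of the resulting map gives two batches, $v_i$ and $\tilde v_i=v_i+\eta\rho_i$, with the same readings. Both lie in $(0,1)$. They are different, because $\tilde v_n>v_n=\max_iv_i$. This proves part (i). $\blacksquare$

### C. Necessity for arbitrary weights

It remains to show that the derivative design with $m^*$ readings is not injective on $[0,\infty)$. Positive weights correspond to $v<1$. By (7) and (8), two batches share the first $m$ derivative readings if and only if

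$$M_r=M_0\,\mu_r\quad(0\le r\le m),\qquad M_r=\sum_i\int_{v_i}^{\tilde v_i}v^r\,dv,\qquad\mu_r=\frac{(1-\gamma)_r}{(r+1)!}.\tag{11}$$

Let $L$ be the linear functional on polynomials with $L(v^r)=\mu_r$.

**Lemma 2.** *Suppose $L(f)=\sum_{i=1}^N\rho_if(v_i)$ for all $f$ of degree at most $m$, with distinct real nodes $v_i<1$ and at least $m+1-N$ nonzero coefficients $\rho_i$. Then two different batches of positive weights satisfy (11).*

*Proof.* The map $(\rho,v,\eta)\mapsto\big(\eta^{-1}\sum_i\int_{v_i}^{v_i+\eta\rho_i}x^rdx\big)_{r=0}^m$ is polynomial. At the given rule and $\eta=0$, it equals $(\mu_r)_{r=0}^m$. Its Jacobian in $(\rho,v)$ is onto there. Indeed, a left null vector is a polynomial of degree at most $m$ that vanishes at all $N$ nodes, and doubly at $m+1-N$ of them, so it is zero. The implicit function theorem now gives batches with $M_r=\eta\mu_r$ for small $\eta\ne0$. They differ because $M_0=\eta\ne0$. $\blacksquare$

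Three cases cover all $N$ and $\gamma$.

*Case 1: $m^*=N$.* Consider $L\big(\prod_i(v-v_i)\big)$ as a function of $(v_1,\dots,v_N)$. It is symmetric and nonconstant. It is affine in each variable, hence harmonic. It vanishes at $\big(0,\dots,0,\frac{N-\gamma}{N+1}\big)\in(-\infty,1)^N$, so it takes both signs near this point.

By symmetry and continuity, it takes both signs on the convex set $v_1<\dots<v_N<1$, and so it vanishes somewhere in this set. The interpolatory rule at such nodes is exact to degree $N$. Its coefficients add up to $1$, so Lemma 2 applies with $m=N$.

*Case 2: $\gamma$ is not an integer and $1\le q<N$.* Put $n=N-q+1$ and $L_0(f)=L(v^{q-1}f)/\mu_{q-1}$. The moments of $L_0$ are $(q-\gamma)_r/(q+1)_r$. The Jacobi polynomial

$$P(v)=\sum_{j=0}^n\frac{(-n)_j\,(n+q)_j}{(q-\gamma)_j\,j!}\,v^j$$

satisfies $L_0(Pf)=0$ for $\deg f<n$. This is the classical orthogonality [16], which is a rational identity in the parameters and so remains valid here.

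The functional $f\mapsto-L_0(vf)$ is a positive multiple of integration against (10). Thus $P$ is $\varrho$-orthogonal to all polynomials of degree at most $n-2$, and it has at least $n-1$ distinct zeros in $(0,1)$. For $v<0$, all terms with $j\ge1$ are negative, while $P(0)=1$. The remaining zero is therefore negative.

The interpolatory rule for $L_0$ at these $n$ zeros is exact to degree $2n-1$. None of its coefficients vanishes. Otherwise the polynomial $\omega$ of degree $n-1$ vanishing at the other nodes would give $L_0(v\omega^2)=0$, whereas this number is negative.

For small $\delta>0$, put $\omega_\delta=\prod_{j=1}^{q-1}(v-j\delta)$. By the inverse function theorem, the functional $f\mapsto L(\omega_\delta f)/\mu_{q-1}$ has a nearby $n$-point rule that is exact to degree $2n-1$ and has nonzero coefficients. Let $P_\delta$ be its node polynomial.

Then $\omega_\delta P_\delta$ has $N$ distinct zeros below $1$, and $L(\omega_\delta P_\delta f)=0$ for $\deg f<n$. The interpolatory rule for $L$ at these zeros is therefore exact to degree $N+n-1=m^*$. Applying it to multiples of $\omega_\delta$ shows that its coefficients at the $n=m^*+1-N$ zeros of $P_\delta$ are nonzero. Lemma 2 applies.

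*Case 3: $0<\gamma<1$.* Here $m^*=2N$, and $L$ is integration against the density (10) with $q=0$, extended by zero. We use the exponential transform from Markov's moment problem [17]. For $C>0$, define $\alpha_r$ by the formal series

$$\exp\Big(-C\sum_{r\ge0}\mu_rx^{-r-1}\Big)=1-\sum_{r\ge0}\alpha_rx^{-r-1}.\tag{12}$$

Since $\alpha_r=C\mu_r+O(C^2)$, the matrix $(\alpha_{i+j})_{i,j=0}^N$ is positive definite for small $C$. It is not so for large $C$, because

$$\alpha_0\alpha_2-\alpha_1^2=C^2(\mu_2-\mu_1^2)-C^4/12 .$$

Fix the first $C>0$ at which the matrix is singular, and let $\Lambda(v^r)=\alpha_r$. The form $\Lambda(fg)$ is positive semidefinite on polynomials of degree at most $N$. Let $\omega$ be a nonzero polynomial of least degree $n$ in its kernel. Then $1\le n\le N$, since $\alpha_0=C$.

If $v^{j-1}\omega$ is in the kernel and $j+n+1\le N$, then $\Lambda\big((v^j\omega)^2\big)=\Lambda(v^{j-1}\omega\cdot v^{j+1}\omega)=0$. So $v^j\omega$ is in the kernel too. It follows that $\Lambda$ annihilates the multiples of $\omega$ up to degree $R$, where

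$$R=2N\ \text{ if } n=N,\qquad R=2N-1\ \text{ if } n<N .$$

The form is positive definite below degree $n$. Hence $\omega$ has real simple zeros $v_1<\dots<v_n$, and the Gauss rule for $\Lambda$ at these zeros has positive coefficients $\rho_i$. This rule is exact to degree $R$. By the positivity of the $\rho_i$,

$$1-\sum_{i=1}^n\frac{\rho_i}{x-v_i}=\prod_{i=1}^n\frac{x-\tilde v_i}{x-v_i},\qquad v_1<\tilde v_1<\dots<v_n<\tilde v_n .$$

Taking logarithms and comparing with (12) gives $\int_Ev^rdv=C\mu_r$ for $r\le R$, where $E=\bigcup_i(v_i,\tilde v_i)$. The nonzero function $\phi=\mathbf 1_E-C\varrho$ is thus orthogonal to all polynomials of degree at most $R$. Therefore $S(\phi)\ge R+1$.

The density $\varrho$ decreases from $\infty$ to $0$ on $(0,1)$. So $\{\phi>0\}=E\setminus(0,v^*]$, where $C\varrho(v^*)=1$. This set has at most $n+1$ components. If it has $n+1$, then $E$ meets the negative axis and the first sign of $\phi$ is positive. Hence $S(\phi)\le2n+1$, with equality only if the last sign of $\phi$ is negative.

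The two bounds force $n=N$ and equality. If $\tilde v_N\ge1$, the last sign of $\phi$ would be positive, so $\tilde v_N<1$. We have obtained two different batches of positive weights that satisfy (11) with $m=2N$. This completes the proof of Theorem 1. $\blacksquare$

### D. Consequences

In practice one may only want the total biomass. With successive derivatives, this saves nothing.

**Corollary 1.** *Under Assumption 1, the derivative design determines $\sum_ib_i(0)$ for all batches in $(0,K)$ if and only if $m\ge m^*$. It does so for all batches in $[0,\infty)$ if and only if $m\ge m^*+1$.*

*Proof.* Sufficiency is contained in Theorem 1. With one reading fewer, two different batches satisfy (11), and $m\ge N-1$. Their total weights differ by $KM_0$. If $M_0=0$, then (11) shows that the first $N$ power sums of the $v_i$ and of the $\tilde v_i$ agree. Newton's identities would then make the batches equal. $\blacksquare$

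**Remark 2.** For $N=1$, part (ii) says that two derivatives of the medium temperature suffice exactly when $\gamma\ge1$. By Remark 1, this is the condition found in [2]. For $\gamma<1$, three derivatives suffice. The model is thus instantaneously observable, up to relabelling, for every $N$ and all parameters allowed by Assumption 1.

**Remark 3.** Asymptotic estimation of the mean weight is much cheaper than instantaneous reconstruction. Let $\bar z=\frac1N\sum_iz_i$ and $\chi=x_2-(\beta/a)\bar z$. From (2) and (3),

$$\dot\chi=-k_4y_1+k_5y_2-k_8d+a\gamma\,r_T(y_1)\,(y_1-\chi).$$

A copy of this scalar equation estimates $\chi$, and hence $\bar z$, with an error proportional to $e^{-\gamma\tau}$, whatever the value of $N$. This is an asymptotic observer of the type of Bastin and Dochain [18].

**Remark 4.** Theorem 1 concerns exact readings of $Q$, and it gives no bound on the sensitivity to noise. It asserts injectivity and not full rank, since the Jacobian of any symmetric map loses rank where two weights coincide. In part (ii), necessity is proved only for the derivative design.

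## IV. Conclusion

The temperature model of *Hermetia illucens* was extended to a batch of $N$ larvae with common known parameters and unequal weights. All the weights are globally observable up to their order. During growth, the number of heat readings needed is $N$ for integer $\gamma$ and $\max\{N,2N-\lfloor\gamma\rfloor\}$ otherwise, independently of when they are taken. For arbitrary nonnegative weights, the order of differential observability is larger by exactly one. Two questions remain open: how much of the weight distribution can be recovered under noise, and how the count changes when the growth parameters also differ between larvae.
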